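# Sharp sample sizes for density estimation on the rotation group from noisy and spatially dependent measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy orientation measurements are needed to estimate an orientation density function of Sobolev smoothness $s>0$ in mean integrated squared error, when each measurement site may depend on all earlier results. The specimen is modelled by independent, identically distributed grains. The errors are independent, and their law is known, smooth, positive, rotation equivariant and nondegenerate. Without assumptions on the orientation inside the grains, the minimax risk of $N$ measurements is of order $N^{-2s/(2s+5)}$, and we find its exact constant. If the Fisher information is isotropic, as for cubic crystals, this constant is attained by measuring equally often at random sites. If the orientation varies nondegenerately inside the grains with Hölder smoothness $1<\beta<s+1$, we obtain a second exact constant, which reduces the number of measurements by a factor of at least $\mathrm e$. For $\beta\ge s+1$ the optimal rate is $N^{-2s/(2s+3+2(s+1)/\beta)}$. All lower bounds hold for arbitrary sequential designs and estimators.

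*AMS subject classifications:* 62G07, 62L05, 62H11

*Keywords:* Density estimation, Minimax constants, Sequential design, Rotation group, Crystallographic texture analysis

## 1. Introduction

The orientation density function (ODF) of a polycrystal is commonly estimated from electron backscatter diffraction (EBSD) measurements. It has long been asked how many measurements a prescribed accuracy requires [3,5]. Hielscher [14] gave an asymptotically exact answer for kernel estimators based on independent, error free orientations. He pointed out that real data have neither property, and left the consequences open. In this paper we admit both measurement errors and dependence within grains. The question then becomes one of design, since the next measurement may be spent on a new grain, on a nearby site, or on the same site again.

Let $\Gamma\subset\mathrm{SO}(3)$ be a finite point group, and let $M=\mathrm{SO}(3)/\Gamma$ carry the invariant probability measure $\lambda$. We describe the grains by independent random maps $G_1,G_2,\ldots\colon[0,1]^2\to M$ with a common unknown law $P$. The ODF $f_P$ is the density of $G_1(U)$, where $U$ is uniform on $[0,1]^2$. A *design* chooses, $N$ times in succession, a grain $i$ and a site $u$, and receives a noisy measurement of $G_i(u)$. Each choice may be random and may depend on all earlier results. We study the minimax risk

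$$\mathcal R_N(\mathcal P)=\inf_{\text{designs}}\ \inf_{\hat f}\ \sup_{P\in\mathcal P}\mathbb E\|\hat f-f_P\|_2^2 \tag{1}$$

for classes $\mathcal P$ whose ODFs have Sobolev norm of order $s$ at most $S$.

For exact independent data the rate is $N^{-2s/(2s+3)}$ [14]. One noisy measurement per grain leads to deconvolution, where errors of Gaussian type allow only logarithmic rates [16,17]. Deconvolution with replicates is treated in [8], and minimax rates for smooth binomial mixtures in [18]. Upper bounds under a total budget are known from nested simulation [21] and multilevel Monte Carlo [11]. In particular, the loss of two dimensions in the rate already appears in the scalar upper bounds of [21]. Density estimation along random paths is studied in [1,6]. Pinsker's constant [20] has been optimized over designs in regression [9] and in the Gaussian sequence model [4]. We know of no earlier exact constant for a density that is observed through sequentially allocated noisy measurements.

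Our results are the following. Let $\Sigma$ be the inverse Fisher information matrix of one measurement, in the model of Section 2.1. For $\xi\in\mathbb R^3$ put $q(\xi)=\xi^T\Sigma\xi$ and $w(\xi)=(1-|\xi|^s)_+$, and define

$$A=\min_\mu\frac1\pi\int_{\mathbb R^3}\frac{w(\xi)^2\,\mathrm d\xi}{\int z\,\mathrm e^{-zq(\xi)}\,\mathrm d\mu(z)},\qquad B=\frac1\pi\int_{\mathbb R^3}w^2q\,\mathrm d\xi=\frac{8s^2\operatorname{Tr}\Sigma}{15(s+5)(2s+5)}, \tag{2}$$

where $\mu$ runs over the probability measures on $(0,\infty)$. For $\kappa>0$ let

$$\rho_N(\kappa)=\min_{L>0}\Big(S^2L^{-2s}+\frac{\kappa L^5}{|\Gamma|N}\Big)=\frac{2s+5}{5}\,S^{\frac{10}{2s+5}}\Big(\frac{5\kappa}{2s|\Gamma|N}\Big)^{\frac{2s}{2s+5}}. \tag{3}$$

In Theorem 3 we show that, if nothing is assumed about the grains,

$$\mathcal R_N\sim\rho_N(A).$$

Grains of constant orientation are least favourable. For $\Sigma=\sigma^2I$ we solve the minimization in (2) in Theorem 4. No sequential rule then improves asymptotically on measuring equally often at random sites.

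Next we consider deformed grains, in which the orientation varies nondegenerately with Hölder smoothness $\beta$. This kind of dependence makes estimation easier. Theorem 5 states that

$$\mathcal R_N\sim\rho_N(B)\qquad\text{for }1<\beta<s+1,$$

where always $A\ge\mathrm eB$. At $\beta=s+1$ the rate itself starts to change. By Theorem 6,

$$\mathcal R_N\asymp N^{-\frac{2s}{2s+D}},\quad D=3+\frac{2(s+1)}{\beta},\qquad\text{for }\beta\ge s+1.$$

As $\beta\to\infty$, the exponent approaches that of exact independent data.

Throughout, the error law and the parameters of the class are known. The upper bounds are proved in Sections 2.2 and 2.3, and the lower bounds in Section 2.4. Section 3 converts them into numbers of measurements. Appendix A collects the harmonic analysis, and Appendix B contains the remaining proofs.

## 2. Lower and upper bounds for sequential designs

### 2.1. The model and its basic properties

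We write $\omega(x,x')$ for the misorientation angle of $x,x'\in M$ and $\Delta$ for the Laplace–Beltrami operator of this metric. The rotation about $h\in\mathbb R^3$ by the angle $|h|$ is $\operatorname{Exp}h$. As in [14], $\|f\|_{2,s}=\|(-\Delta)^{s/2}f\|_2$.

**Measurements.** A measurement takes values in a compact manifold $\mathcal Y$ on which $\mathrm{SO}(3)$ acts smoothly. Given the grains and the past, a measurement at a site of orientation $x$ has density $p(\cdot\mid x)$ with respect to an invariant probability measure. We always assume the following.

* The function $p$ is smooth and strictly positive, and $p(Ry\mid Rx)=p(y\mid x)$ for $R\in\mathrm{SO}(3)$.
* Different orientations give different laws.
* The Fisher information matrix of $h\mapsto p(\cdot\mid X\operatorname{Exp}(h)\Gamma)$ at $h=0$ is invertible.

This matrix does not depend on $X$, and $\Sigma$ is its inverse. One example is $\mathcal Y=M$ with von Mises–Fisher or heat kernel errors. Another is $\mathcal Y=\mathbb S^2$ with $p(y\mid X\Gamma)=p_0(X^{-1}y)$, where the smooth positive density $p_0$ has rotational symmetry group exactly $\Gamma$. This is an idealized model of a single scattered electron.

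**Specimens.** Fix $s,S>0$. Let $\mathcal P_{\rm all}$ consist of all laws of jointly measurable random maps $G$ with $\|f_P\|_{2,s}\le S$. Let $\mathcal P_{\rm const}$ be the subclass in which $G$ is constant on $[0,1]^2$.

We fix a smooth embedding of $M$ into a Euclidean space. For $\beta>1$ the class $\mathcal P_\beta\subset\mathcal P_{\rm all}$ of *deformed grains* is defined by

$$\|G\|_{C^\beta}\le H\ \text{ a.s.},\qquad \mathbb P\big(\omega(G(U),G(U'))\le r\big)\le Hr^2\ \text{ for all }r>0, \tag{4}$$

with $U,U'$ independent and uniform. The second condition holds, for instance, if $\omega(G(u),G(u'))\ge(\pi/H)^{1/2}|u-u'|$. We take $H$ sufficiently large, depending only on $\beta$, $\Gamma$ and the embedding. Constants $c,C$ never depend on $N$, $P$ or the design.

**Spectral notation.** The Fisher information is an invariant Riemannian metric on $M$. We denote its norm by $|\cdot|_F$, its gradient by $\nabla_F$ and its Laplace–Beltrami operator by $-\mathcal L$. The real space $L^2(M)$ is an orthogonal sum of rotation invariant spaces $V_a$ of dimension $d_a=2\ell_a+1$, on which $-\Delta=\ell_a(\ell_a+1)$ and $\mathcal L=\gamma_a$.

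Given a bandwidth $L$, we put

$$w_a=(1-(\ell_a/L)^s)_+,\qquad q_a=\gamma_a/L^2,\qquad \mathcal H_L=\bigoplus_{\ell_a\le L}V_a.$$

Let $\Pi_a$ and $\Pi$ be the orthogonal projections onto $V_a$ and $\mathcal H_L$. Let $K(x)\in\mathcal H_L$ be the reproducing kernel at $x$. A sequence $m=(m_a)$ acts on $V_a$ as multiplication by $m_a$. Up to an inessential change of weights, $\Psi(x)=wK(x)$ is the Jackson type kernel of [14]. Its bias satisfies

$$\|f-wf\|_2^2\le S^2L^{-2s}\qquad\text{if }\|f\|_{2,s}\le S. \tag{5}$$

Consider $t$ measurements of one orientation $x$. Let $\hat x_t$ be the maximum likelihood estimator, with ties broken equivariantly. Let $\pi_t$ be the posterior density for the prior $\lambda$.

**Lemma 1.** *For all $t,k\ge1$ we have $\mathbb E\,\omega(\hat x_t,x)^k\le C_kt^{-k/2}$, and $\|\Delta\pi_t\|_1\le Ct$ for every sample. Now let $L\to\infty$ with $t/L^2$ in a compact subset of $(0,\infty)$. Then, uniformly in $x$ and $t$,*

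1. *$\mathbb EK(\hat x_t)=T_tK(x)$, where the operator $T_t$ on $\mathcal H_L$ does not depend on $x$ and $\|T_t-\mathrm e^{-\mathcal L/(2t)}\|\to0$;*
2. *$\|\Pi\pi_t-\mathrm e^{-\mathcal L/(2t)}K(\hat x_t)\|_2=o(L^{3/2})$ outside an event of probability at most $Ct^{-3}$.*

**Proof.** See Appendix B. □

Fix $z>0$ and let $t=\lceil L^2/z\rceil$. For large $L$ the operator $T_t$ is invertible. By Lemma 1 and (A.1), uniformly bounded multipliers $m$ satisfy

$$\mathbb E\,mT_t^{-1}K(\hat x_t)=mK(x),\qquad \|mT_t^{-1}K(\hat x_t)\|_2^2=\sum_{\ell_a\le L}d_am_a^2\mathrm e^{zq_a}+o(L^3). \tag{6}$$

### 2.2. Optimal designs and rates of convergence

Put $I_\mu(q)=\int z\mathrm e^{-zq}\,\mathrm d\mu(z)$ and $\mathcal A(\mu)=\pi^{-1}\int w^2/I_\mu(q)\,\mathrm d\xi$. The measure $\mu$ describes which share of the budget goes to sites that are measured $L^2/z$ times. The next lemma is an equivalence theorem in the sense of Kiefer and Wolfowitz [15].

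**Lemma 2.** *The minimum $A$ of $\mathcal A$ is attained and equals the infimum over finitely supported measures. Moreover, $A\ge\mathrm eB$. A measure $\mu$ is a minimizer if and only if $v=1/I_\mu$ satisfies*

$$\frac1\pi\int w^2v(q)^2\,z\mathrm e^{-zq}\,\mathrm d\xi\le\mathcal A(\mu)\qquad\text{for all }z>0. \tag{7}$$

*For a minimizer and $\kappa=A$ we have*

$$\frac1\pi\int w^2v(q)\,\mathrm d\xi=\kappa,\qquad \frac1\pi\int|\xi|^sw\,v(q)\,\mathrm d\xi=\frac{5\kappa}{2s}. \tag{8}$$

*The identities (8) also hold for $v(q)=q$ and $\kappa=B$.*

**Proof.** See Appendix B. □

**Theorem 3.** *Under the assumptions of Section 2.1, every class $\mathcal P$ with $\mathcal P_{\rm const}\subset\mathcal P\subset\mathcal P_{\rm all}$ satisfies*

$$\lim_{N\to\infty}\mathcal R_N(\mathcal P)/\rho_N(A)=1.$$

**Proof of the upper bound.** Let $L$ be the minimizer in (3) for $\kappa=A$. Let $\mu$ have finitely many atoms $z_i$, with masses $\mu_i$. Put

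$$t_i=\lceil L^2/z_i\rceil,\qquad n_i=\lfloor\mu_iN/t_i\rfloor,\qquad m^{(i)}_a=w_a\frac{\mu_iz_i\mathrm e^{-z_iq_a}}{I_\mu(q_a)}.$$

For each $i$ take $n_i$ new grains, choose a uniform site in each, and measure it $t_i$ times. From the resulting estimates $\hat x_{i,k}$ form

$$\hat f=\sum_i\frac1{n_i}\sum_{k=1}^{n_i}m^{(i)}T_{t_i}^{-1}K(\hat x_{i,k}). \tag{9}$$

Since $\sum_im^{(i)}=w$, we have $\mathbb E\hat f=wf_P$. By (6) and (A.2), the integrated variance is at most

$$(1+o(1))\frac{L^2}{N}\sum_a\frac{d_aw_a^2}{I_\mu(q_a)}=(\mathcal A(\mu)+o(1))\frac{L^5}{|\Gamma|N}.$$

Add (5) and let $\mathcal A(\mu)$ approach $A$. □

The matrix $\Sigma$ commutes with $\Gamma$. It is therefore a multiple of the identity for the cubic point groups. In that case the design problem has an explicit solution. Let

$$F(y)=\int_0^1r^2(1-r^s)^2\mathrm e^{yr^2}\,\mathrm dr,\qquad y\in\mathbb R.$$

**Theorem 4.** *Let $\Sigma=\sigma^2I$. For every $s>0$ the function $F(y)/y$ has a unique minimizer $y_*$ on $(0,\infty)$, and*

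$$A=4\sigma^2F(y_*)/y_*.$$

*The risk in Theorem 3 is attained by (9) with the same number $t=\lceil\sigma^2L^2/y_*\rceil$ of measurements at every site.*

**Proof.** See Appendix B. □

### 2.3. Deformed grains

A *cell of level $k$* is a dyadic square $Q\subset[0,1]^2$ of side $2^{-k}$. We write $\operatorname{av}_Q$ for the average over $u\in Q$.

To reconstruct a grain on $Q$, fix a grid of nodes for tensor product interpolation of degree $\lceil\beta\rceil$ and scale it to $Q$. Measure each node $\lceil4^{k\beta}\rceil$ times. Interpolate the maximum likelihood estimates in the ambient Euclidean space, and map each value to a nearest point of $M$. This uses at most $C4^{k\beta}$ measurements. By (4) and Lemma 1, the result $\tilde G_k$ satisfies

$$\sup_{u\in Q}\omega(\tilde G_k(u),G(u))\le2^{-k\beta}\,\Xi,\qquad \mathbb E(\Xi^n\mid G,Q)\le C_n\quad(n\ge1). \tag{10}$$

Let $Q$ be chosen uniformly among the cells of level $k$, and let $U,U'$ be independent and uniform in $Q$. Their joint density is at most $4^k$, so

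$$\mathbb P\big(\omega(G(U),G(U'))\le r\big)\le H4^kr^2. \tag{11}$$

**Theorem 5.** *Under the assumptions of Section 2.1, let $1<\beta<s+1$. Then*

$$\lim_{N\to\infty}\mathcal R_N(\mathcal P_\beta)/\rho_N(B)=1.$$

**Proof of the upper bound.** We use the reconstruction as a control variate. It removes the variance due to the choice of sites and leaves only the variance due to the errors.

Let $L$ be the minimizer in (3) for $\kappa=B$. Fix $z,\delta\in(0,1)$ such that $n=\delta^{-3}$ is an integer. Let $t=\lceil L^2/z\rceil$, and let $k$ be the first level with $L2^{-k\beta}\le\delta$.

In a new grain choose a uniform cell $Q$ of level $k$ and compute $\tilde G_k$. Then measure each of $n$ independent uniform sites $U_i\in Q$ exactly $t$ times, obtaining estimates $\hat x^{(i)}$. Put

$$Z=\operatorname{av}_Q\Psi(\tilde G_k(u))+\frac1n\sum_{i=1}^n\Big(wT_t^{-1}K(\hat x^{(i)})-\Psi(\tilde G_k(U_i))\Big).$$

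This costs at most $nt+CL^2\delta^{-2}\le nt(1+C\delta)$ measurements.

By (6), the conditional mean of $Z$ given $G,Q,\tilde G_k$ is $\operatorname{av}_Q\Psi(G(u))$. Hence $\mathbb EZ=wf_P$. By (A.4), (11) and $\beta>1$,

$$\mathbb E\|\operatorname{av}_Q\Psi(G(u))\|_2^2\le CL^2\,\mathbb E\,\omega(G(U),G(U'))^{-1}\le CL^22^k=o(L^3).$$

The $n$ summands are conditionally independent. We split each of them as

$$\big(wT_t^{-1}K(\hat x^{(i)})-\Psi(G(U_i))\big)+\big(\Psi(G(U_i))-\Psi(\tilde G_k(U_i))\big).$$

The first part is centred when $U_i$ is also given. By (6), its mean squared norm is $\sum_ad_aw_a^2(\mathrm e^{zq_a}-1)+o(L^3)$. By (A.4) and (10), the second part has mean squared norm at most $C\delta^2L^3$.

We average as many independent copies of $Z$ as the budget permits. By (A.2), the integrated variance of the average is at most

$$\frac{L^5}{|\Gamma|N}(1+C\delta)\Big(\frac1\pi\int w^2\,\frac{\mathrm e^{zq}-1}{z}\,\mathrm d\xi+\frac{C\delta^2}z+o(1)\Big).$$

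Let $N\to\infty$, then $\delta\to0$, and then $z\to0$. The factor multiplying $L^5/(|\Gamma|N)$ tends to $B$, and (5) completes the bound. □

**Theorem 6.** *Under the assumptions of Section 2.1, let $\beta\ge s+1$ and $D=3+2(s+1)/\beta$. Then, for all sufficiently large $N$,*

$$cN^{-\frac{2s}{2s+D}}\le\mathcal R_N(\mathcal P_\beta)\le CN^{-\frac{2s}{2s+D}}.$$

**Proof of the upper bound.** We apply the multilevel principle of Heinrich [13] and Giles [10] to the localized kernel $\Phi$ of Appendix A.2. Put $\delta_k=L2^{-k\beta}$. Let $k_0$ be the first level with $\delta_k\le1$, and let $k_1$ be the first level with $\delta_k\le L^{-s}$.

For a new grain and a uniform cell $Q$ of level $k$, define

$$Z_{k_0}=\operatorname{av}_Q\Phi(\tilde G_{k_0}(u)),\qquad Z_k=\operatorname{av}_Q\big(\Phi(\tilde G_k(u))-\Phi(\tilde G_{k-1}(u))\big),\quad k_0<k\le k_1.$$

Here $\tilde G_{k-1}$ is computed on the parent cell of $Q$. One copy of $Z_k$ costs at most $CL^2\delta_k^{-2}$ measurements.

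Let $\Lambda(x,y)=L^3(1+L\omega(x,y))^{-4}$. By (10) and (A.5), we have for $k\ge k_0$

$$|\Phi(\tilde G_k(u))(y)-\Phi(G(u))(y)|\le C\delta_k(1+\Xi)^5\Lambda(G(u),y). \tag{12}$$

Indeed, the left hand side is at most $CL^3\delta_k\Xi$ and vanishes if $L\omega(G(u),y)>C+\Xi$. Also $|\Phi(x)(y)|\le C\Lambda(x,y)$, and

$$\int\Lambda(x,y)\,\mathrm d\lambda(y)\le C,\qquad\int\Lambda(x,y)\Lambda(x',y)\,\mathrm d\lambda(y)\le C\Lambda(x,x').$$

The second bound follows from the first, since one of $x,x'$ is at distance at least $\omega(x,x')/2$ from $y$. With (11) we obtain

$$\mathbb E\|Z_k\|_2^2\le C\delta_k^2\,\mathbb E\Lambda(G(U),G(U'))\le C\delta_k^2L4^k,\qquad k_0\le k\le k_1.$$

Let $\hat f$ be the sum over $k$ of the averages of $n_k=\lceil L^{2s+1}\delta_k^22^{k+k_1}\rceil$ independent copies of $Z_k$. Its integrated variance is at most $CL^{-2s}\sum_k2^{k-k_1}\le CL^{-2s}$.

The expectations telescope to $\mathbb E\Phi(\tilde G_{k_1}(U))$. The integral operator with kernel $\Lambda$ is bounded on $L^2(M)$, uniformly in $L$. Thus (12) and (A.6) bound the norm of the bias by $C\delta_{k_1}\|f_P\|_2+CL^{-s}\le CL^{-s}$.

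The quantities rounded up in $n_k$ are bounded below, so the total cost is at most

$$CL^{2s+3}\sum_k2^{k+k_1}\le CL^{2s+3}4^{k_1}\le CL^{2s+D}.$$

It remains to take $L=cN^{1/(2s+D)}$. □

### 2.4. General lower bounds

We use the van Trees inequality [12] in the following form. Let a prior on $\mathbb R^n$ have a compactly supported density $g$ with Lipschitz square root. Suppose that the log-likelihood is continuously differentiable, with bounded derivatives on the support of $g$. Let $\mathcal I_j(\theta)$ be the Fisher information about $\theta_j$. Then every estimator satisfies

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\Big(\mathbb E\,\mathcal I_j(\theta)+4\int(\partial_j\sqrt g)^2\Big)^{-1}. \tag{13}$$

A design can shift information between frequencies. The next lemma shows that it suffices to control one weighted sum of the $\mathcal I_j$.

Let $(\kappa,v)$ be one of the two pairs in Lemma 2, let $L$ be the minimizer in (3), and let $\eta\in(0,1)$. Choose orthonormal bases $e_j$ of those $V_a$ with $\eta L\le\ell_a<L$. For $e_j\in V_a$ put $w_j=w_a$ and $v_j=v(q_a)$. With $\varepsilon_L=L^{-s}\log L$, let $\Omega$ be the set of $\theta=\sum_j\theta_je_j$ for which

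$$\|\theta\|_*:=\max\big\{\|\theta\|_{2,s}/S,\ L^2\|\mathcal L^{-1}\theta\|_\infty/\varepsilon_L\big\}\le1.$$

By (A.3), $\|\theta\|_\infty\le C\varepsilon_L$ on $\Omega$. In this subsection constants may depend on $\eta$.

**Lemma 7.** *Suppose that, for each $\eta$ and large $N$, there are laws $P_\theta\in\mathcal P$, $\theta\in\Omega$, with ODF $1+\theta$. Suppose that the data, possibly enlarged by side information, satisfy the regularity condition of (13) and*

$$\sum_jw_j^2v_j^2\,\mathcal I_j(\theta)\le(\kappa+o(1))\frac{LN}{|\Gamma|}, \tag{14}$$

*uniformly in $\theta$ and in the design. Then $\mathcal R_N(\mathcal P)\ge(1-o(1))\rho_N(\kappa)$.*

**Proof.** Put $\nu_j=L^2v_j/N$ and $\tau_j^2=\nu_jw_j/(1-w_j)$. Then $\tau_j^2\le CL^{-2s-3}$. Following Pinsker [20], we first let the $\theta_j$ be independent centred Gaussian variables with variances $\tau_j^2$.

The choice of $L$ gives $L^{2s+5}/(|\Gamma|N)=2sS^2/(5\kappa)$. By (A.2) and (8),

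$$\mathbb E\|\theta\|_{2,s}^2\to\frac{2sS^2}{5\kappa\pi}\int_{|\xi|\ge\eta}|\xi|^sw\,v(q)\,\mathrm d\xi=:S_\eta^2<S^2.$$

The variance of $\|\theta\|_{2,s}^2$ is $O(L^{-3})$. The Gaussian field $\mathcal L^{-1}\theta$ has pointwise variance $O(L^{-2s-4})$. By (A.3), its supremum norm is at most twice its largest absolute value on a net of $O(L^3)$ points. The expected supremum norm is therefore $O(L^{-s-2}\sqrt{\log L})$. Hence $\|\theta\|_*\to S_\eta/S$ in probability.

Choose a Lipschitz function $\zeta_0$ with values in $[0,1]$ that equals one near $[0,S_\eta/S]$ and vanishes on $[1,\infty)$. Put $\zeta(\theta)=\zeta_0(\|\theta\|_*)$. Let the prior $g$ be proportional to $\zeta^2$ times the Gaussian density. It is supported in $\Omega$.

By (A.1) we have $\tau_j|\partial_j\zeta|\le C\tau_j\|e_j\|_*\le C/L$. Thus, with Gaussian expectations,

$$4\int(\partial_j\sqrt g)^2=\frac{\mathbb E(2\partial_j\zeta-\zeta\theta_j/\tau_j^2)^2}{\mathbb E\zeta^2}\le(1+o(1))\tau_j^{-2}.$$

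Since $\nu_j^{-1}+\tau_j^{-2}=(\nu_jw_j)^{-1}$, the tangent at $I=\nu_j^{-1}$ gives

$$(I+\tau_j^{-2})^{-1}\ge\nu_jw_j+\nu_jw_j^2-\nu_j^2w_j^2I,\qquad I\ge0.$$

We apply (13) to $\hat\theta_j=\langle\hat f,e_j\rangle$, sum over $j$, and use (14). The Bayes risk is at least

$$\frac{L^5}{|\Gamma|N}\Big(\frac1\pi\int_{|\xi|\ge\eta}(w+w^2)v(q)\,\mathrm d\xi-\kappa-o(1)\Big).$$

Since $w=w^2+|\xi|^sw$, the bracket tends to $\kappa(1+\frac5{2s})$ by (8), as $N\to\infty$ and then $\eta\to0$. With this value the bound equals $\rho_N(\kappa)$. □

**Proof of the lower bound in Theorem 3.** Let the grains have constant orientations $x_i$ with density $1+\theta$. We number them in the order of first use, so that only $i\le N$ occur. For each of these grains we generate an infinite sequence of measurements in advance. The design reveals the first $t_i$ of them, where the $t_i$ are random and $\sum_it_i=N$.

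Let $\pi^{(i)}$ be the posterior for the prior $\lambda$, based on the revealed measurements of grain $i$. The factors describing the design do not depend on $\theta$. Hence the likelihood relative to $\theta=0$ is $\prod_i(1+\langle\pi^{(i)},\theta\rangle)$, and the score for $\theta_j$ is

$$\sum_i\frac{\langle\pi^{(i)},e_j\rangle}{1+\langle\pi^{(i)},\theta\rangle}=\sum_i\mathbb E_\theta\Big(\frac{e_j(x_i)}{1+\theta(x_i)}\,\Big|\,\text{data}\Big).$$

As the experiment proceeds, the summands are martingales starting at zero. Each measurement changes only one of them, so they are orthogonal. Consequently,

$$\sum_jw_j^2v_j^2\,\mathcal I_j(\theta)\le(1+o(1))\sum_i\mathbb E_\theta\,\mathcal J(\pi^{(i)}),\qquad \mathcal J(\pi)=\sum_{\eta L\le\ell_a<L}w_a^2v(q_a)^2\|\Pi_a\pi\|_2^2.$$

By (A.1), $\mathcal J(\pi)\le CL^3$ for every probability density $\pi$. We claim that for each grain, outside an event of probability $O(L^{-4})$,

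$$\mathcal J(\pi_t)\le(A+o(1))\frac{Lt}{|\Gamma|}\qquad\text{simultaneously for all }t\ge0. \tag{15}$$

Because this bound is pathwise, it holds whatever rule determines $t_i$. To prove it, fix a small $b>0$ and consider three ranges of $t$.

* For $t\le bL^2$, Lemma 1 and (A.1) give $\|\Pi_a\pi_t\|_2\le\sqrt{d_a}\,\|\Delta\pi_t\|_1/\ell_a^2\le C\sqrt{d_a}\,t/L^2$. Thus $\mathcal J(\pi_t)\le Ct^2/L\le CbLt$.
* For $t\ge L^2/b$, we have $\mathcal J(\pi_t)\le CL^3\le CbLt$.
* For the remaining $t$, we exclude the exceptional events of Lemma 1, whose total probability is $O(L^{-4})$. With $z=L^2/t$, that lemma, (A.2) and (7) give
$$\mathcal J(\pi_t)\le\frac{L^3}{|\Gamma|}\Big(\frac1\pi\int w^2v(q)^2\mathrm e^{-zq}\,\mathrm d\xi+o(1)\Big)\le\frac{L^3}{|\Gamma|}\Big(\frac Az+o(1)\Big).$$
This is uniform, since $z\in[b,1/b]$.

Choosing $b$ with $Cb\le A/|\Gamma|$ proves (15). We now sum (15) at $t=t_i$. The exceptional events contribute $O(N\cdot L^3\cdot L^{-4})=o(LN)$. So (14) holds with $\kappa=A$, and Lemma 7 applies. □

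**Proof of the lower bound in Theorem 5.** Fix a smooth embedding $g_0\colon[0,1]^2\to M$ and let $R_i$ be independent uniform rotations. The grains $R_ig_0$ have ODF $1$. We deform them by Moser's construction [19].

For $\theta\in\Omega$ put $\phi=\mathcal L^{-1}\theta$. Let $\Theta_\theta$ be the time one map of the vector fields

$$W_r=\frac{\nabla_F\phi}{1+r\theta},\qquad 0\le r\le1.$$

We have $\partial_r(1+r\theta)+\operatorname{div}((1+r\theta)W_r)=\theta-\mathcal L\phi=0$. Hence the grains $G_i=\Theta_\theta\circ R_ig_0$ have ODF exactly $1+\theta$.

By (A.3), $\|W_r\|_{C^k}\le C_k\varepsilon_LL^{k-1}$ for all integers $k\ge0$. Differentiating the flow equation and applying Gronwall's inequality inductively gives $\|\Theta_\theta-\mathrm{id}\|_{C^k}\le C_k\varepsilon_LL^{k-1}$. By interpolation,

$$\|\Theta_\theta-\mathrm{id}\|_{C^\beta}\le CL^{\beta-1-s}\log L\to0.$$

Thus, for large $N$, the grains are uniformly bounded in $C^\beta$ and uniformly bi-Lipschitz. They satisfy (4).

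We reveal all $R_i$ to the experimenter. A measurement then has density $p(\cdot\mid\Theta_\theta(x))$ with a known point $x$. Its Fisher information about $\theta_j$ is $|\partial_j\Theta_\theta(x)|_F^2$. For $e_j\in V_a$,

$$\partial_jW_r=\frac{\nabla_Fe_j}{\gamma_a(1+r\theta)}-\frac{re_j\nabla_F\phi}{(1+r\theta)^2}.$$

By (A.1) and $|\nabla_F\phi|_F\le C\varepsilon_L/L$, we have $\sum_{e_j\in V_a}|\partial_jW_r|_F^2\le(1+o(1))d_a/\gamma_a$ everywhere.

The vector $\partial_j\Theta_\theta(x)$ is the integral of $\partial_jW_r$ along the trajectory of $x$, transported by the differential of the flow. This differential has norm at most $\mathrm e^{C\varepsilon_L}$. By Minkowski's inequality, $\sum_{e_j\in V_a}|\partial_j\Theta_\theta(x)|_F^2$ obeys the same bound, uniformly in $x$.

The information of a sequential experiment is the sum of the expected conditional informations of its steps. With $v(q)=q$ we obtain

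$$\sum_jw_j^2v_j^2\,\mathcal I_j(\theta)\le(1+o(1))\frac N{L^2}\sum_ad_aw_a^2q_a=(B+o(1))\frac{LN}{|\Gamma|}.$$

This is (14) with $\kappa=B$. □

**Proof of the lower bound in Theorem 6.** Identify $(-4,4)^3$ with an open subset of $M$ by a chart in which $\lambda$ has constant density. Let $(a,b)\in\mathbb R^2\times\mathbb R$ have a smooth density that is supported in $(-2,2)^3$ and is a positive constant on $[-1,1]^3$.

With a small fixed probability let a grain be the *flat* map $u\mapsto(a+u,b)$, and otherwise let it be $R_ig_0$. We choose this probability so that the resulting smooth ODF $f_0$ satisfies $\|f_0\|_{2,s}\le S/2$. The flat grains contribute a positive constant to $f_0$ on $[0,1]^3$.

For an integer $L$ let $L_1=\lceil L^{(s+1)/\beta}\rceil\le L$. Divide $[0,1]^3$ into $n=L_1^2L$ boxes with sides $1/L_1,1/L_1,1/L$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^3$, and put $\alpha=c_0L^{-s}$. For $\theta\in\{0,1\}^n$, compose the flat grains with the diffeomorphism that is given by

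$$y\mapsto y+(0,0,\alpha\theta_j\chi(y))$$

in the rescaled coordinates $y\in[0,1]^3$ of box $j$, and is the identity elsewhere.

In box $j$ the contribution of the flat grains to the ODF is multiplied by $1+\alpha\theta_j\chi_\alpha(y)$. Here $\chi_\alpha$ has compact support and tends to $-\partial_3\chi$, with all derivatives, as $\alpha\to0$. Therefore

$$\|f_\theta-f_{\theta'}\|_2^2\asymp\frac{\alpha^2}n\sum_j|\theta_j-\theta_j'|,\qquad\|f_\theta-f_0\|_{C^k}\le C_k\alpha L^k.$$

Interpolation gives $\|f_\theta-f_0\|_{2,s}\le Cc_0\le S/2$ for small $c_0$.

As a function of $u$, the displacement of a flat grain has $C^\beta$ norm at most $C\alpha L^{-1}L_1^\beta\le Cc_0$. The first two coordinates of the grain remain $a+u$. Hence (4) holds.

Reveal the types of all grains and the variables $R_i,a,b$. Each measurement then depends on at most one $\theta_j$. Changing this coordinate moves the measured orientation by at most $C\alpha/L$.

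Let $\mathbb P_\theta$ be the law of the data, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped. By (B.1) and the chain rule for the Kullback divergence,

$$\sum_j\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^j})\le CN\alpha^2L^{-2}\le n/2,$$

provided that $L=\lceil C_1N^{1/(2s+D)}\rceil$ with $C_1$ large. This way of handling sequential designs follows [2].

By the Pinsker and Cauchy–Schwarz inequalities, the average over $j$ of the total variation distances $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$ is at most $1/2$. Assouad's reduction to coordinatewise tests [22] bounds the risk from below by

$$\frac{c\alpha^2}{n2^n}\sum_{\theta,j}\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})\big)\ge\frac{c\alpha^2}2\asymp N^{-\frac{2s}{2s+D}}.\qquad\square$$

## 3. Application to crystallographic texture analysis

Let $N(\varepsilon)$ be the smallest $N$ with $\mathcal R_N(\mathcal P)\le\varepsilon^2$. Inverting Theorems 3, 5 and 6 gives the number of measurements.

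**Corollary 8.** *Under the assumptions of Section 2.1, as $\varepsilon\to0$,*

$$N(\varepsilon)\sim\frac{2s+5}{2s}\Big(\frac{2s+5}5\Big)^{\frac5{2s}}\,\frac{\kappa\,S^{5/s}}{|\Gamma|}\,\varepsilon^{-2-5/s}.$$

*Here $\kappa=A$ for $\mathcal P_{\rm all}$ and $\mathcal P_{\rm const}$, and $\kappa=B$ for $\mathcal P_\beta$ with $1<\beta<s+1$. For $\mathcal P_\beta$ with $\beta\ge s+1$ we have $N(\varepsilon)\asymp\varepsilon^{-2-D/s}$.*

As an example, take $s=2$ and a cubic material, so that $\Sigma=\sigma^2I$. Then

$$F(y)=\sum_{k\ge0}\frac{8y^k}{k!\,(2k+3)(2k+5)(2k+7)}.$$

This gives $y_*\approx2.30$, $A\approx0.320\,\sigma^2$ and $B=\frac{32}{315}\sigma^2$. The number of measurements is asymptotically

$$c\,\sigma^2S^{5/2}|\Gamma|^{-1}\varepsilon^{-9/2},$$

with $c\approx1.50$ for arbitrary grains and $c\approx0.48$ for deformed grains with $1<\beta<3$.

In the first case the optimal design leaves each site while its orientation is still uncertain by about $1.5/L$ per axis. This is comparable to the width of the kernel, and the estimator removes the remaining blur by deconvolution. The estimator (9) needs only independent uniform sites. Its bound therefore also holds for one fixed specimen whose ODF lies in the Sobolev ball, whatever the dependence between its grains.

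Theorems 5 and 6 require patches that are known to lie inside single grains. We have not determined the constant for $\beta\ge s+1$. Nor have we treated unknown smoothness or error laws that are not equivariant.

## Appendix A. Harmonic analysis on the orientation space

### A.1. Harmonic functions

We regard functions on $M$ as right $\Gamma$-invariant functions on $\mathrm{SO}(3)$. In terms of the left invariant vector fields $\partial_1,\partial_2,\partial_3$,

$$\Delta=\sum_i\partial_i^2,\qquad\mathcal L=-\sum_{i,k}\Sigma_{ik}\partial_i\partial_k.$$

Splitting the eigenspaces of $\mathcal L$ into irreducible representations gives the spaces $V_a$. Since $\Sigma$ is positive definite, $\gamma_a\asymp\ell_a(\ell_a+1)$. An orthonormal basis of $V_a$ satisfies

$$\sum_je_j(x)^2=d_a,\qquad\sum_j|\nabla_Fe_j(x)|_F^2=\gamma_ad_a. \tag{A.1}$$

Indeed, both sums are rotation invariant and hence equal their integrals. In particular, $\|\Pi_ag\|_2\le\sqrt{d_a}\|g\|_1$.

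For $\alpha,\alpha'>0$, the operator $\alpha\Delta-\alpha'\mathcal L$ is the Laplacian of an invariant metric. The volume of $M$ in the metric $\omega$ is $8\pi^2/|\Gamma|$. The leading term of the heat trace [7] is therefore

$$\operatorname{Tr}\exp\big(L^{-2}(\alpha\Delta-\alpha'\mathcal L)\big)\sim\frac{L^3}{\pi|\Gamma|}\int\mathrm e^{-\alpha|\xi|^2-\alpha'q(\xi)}\,\mathrm d\xi.$$

By the continuity theorem for Laplace transforms, we obtain for continuous $g$ and $0\le\eta<1$

$$\frac1{L^3}\sum_{\eta L\le\ell_a\le L}d_a\,g(\ell_a/L,q_a)\to\frac1{\pi|\Gamma|}\int_{\eta\le|\xi|\le1}g(|\xi|,q(\xi))\,\mathrm d\xi. \tag{A.2}$$

In particular, $\|K(x)\|_2^2=O(L^3)$.

On harmonic functions of degree $\ell$, left or right translation by $\operatorname{Exp}h$ has the eigenvalues $\mathrm e^{\mathrm im|h|}$, $|m|\le\ell$. On functions of degree at most $L$, two translations from the same side thus differ in operator norm by at most $L$ times their angular distance. Bernstein's inequality along one-parameter subgroups gives

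$$\|g\|_{C^k}\le C_kL^k\|g\|_\infty,\qquad g\in\mathcal H_L. \tag{A.3}$$

### A.2. Zonal kernels

The reproducing kernel of degree $\ell$ at $X\Gamma,X'\Gamma$ is $(2\ell+1)|\Gamma|^{-1}\sum_{R\in\Gamma}\chi_\ell(X^{-1}X'R)$. At a rotation by the angle $\omega$, the character $\chi_\ell=\sum_{|m|\le\ell}\cos m\omega$ has modulus at most $\pi/\omega$. Together with the bound on translations, this gives

$$\|\Psi(x)-\Psi(x')\|_2\le CL^{5/2}\omega(x,x'),\qquad|\langle\Psi(x),\Psi(x')\rangle|\le\frac{CL^2}{\omega(x,x')}. \tag{A.4}$$

To construct $\Phi$, let $\varphi$ be a zonal probability density on $\mathrm{SO}(3)$ that is supported in angles at most $1/L$. We choose it bounded by $CL^3$ and with Lipschitz constant at most $CL^4$. Its convolution multipliers satisfy $|1-\hat\varphi(\ell)|\le\min\{2,\ell^2/L^2\}$.

For an integer $n\ge s/2$, define $\psi$ by $\hat\psi=1-(1-\hat\varphi)^n$. This is a linear combination of the first $n$ convolution powers of $\varphi$. Put $\Phi(X\Gamma)(Y\Gamma)=|\Gamma|^{-1}\sum_{R\in\Gamma}\psi(X^{-1}YR)$. Then

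$$|\Phi(x)(y)|\le CL^3\mathbf 1_{\{\omega(x,y)\le n/L\}},\qquad|\Phi(x)(y)-\Phi(x')(y)|\le CL^4\omega(x,x'). \tag{A.5}$$

Since $|1-\hat\psi(\ell)|\le C(\ell/L)^s$, we also have

$$\Big\|f-\int\Phi(x)f(x)\,\mathrm d\lambda(x)\Big\|_2\le CL^{-s}\|f\|_{2,s}. \tag{A.6}$$

## Appendix B. Proofs of Section 2

**Proof of Lemma 1.** The first steps are classical likelihood theory, cf. [23]. To break ties equivariantly, rotate the data by an independent uniform rotation, select a maximizer measurably, and rotate it back.

Let $l_t(x')=t^{-1}\sum_{i\le t}\log p(Y_i\mid x')$ and $l=\mathbb El_t$. Compactness and the assumptions on $p$ give

$$l(x)-l(x')=\mathrm{KL}\big(p(\cdot\mid x),p(\cdot\mid x')\big)\asymp\omega(x,x')^2. \tag{B.1}$$

The function $l_t-l$ is an average of independent, centred, bounded variables in the Hilbert space $H^5(M)\subset C^3(M)$. Hence $\mathbb E\|l_t-l\|_{C^3}^k\le C_kt^{-k/2}$. The moment bound follows from

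$$c\,\omega(\hat x_t,x)^2\le l(x)-l(\hat x_t)\le C\|l_t-l\|_{C^1}\,\omega(\hat x_t,x).$$

Next, $|\Delta\log\pi_t|\le Ct$. Integration by parts gives $\int|\nabla\log\pi_t|^2\pi_t\,\mathrm d\lambda=-\int(\Delta\log\pi_t)\pi_t\,\mathrm d\lambda\le Ct$. Since $\Delta\pi_t=(\Delta\log\pi_t+|\nabla\log\pi_t|^2)\pi_t$, we obtain $\|\Delta\pi_t\|_1\le Ct$.

For $x=X\Gamma$, equivariance shows that $\hat x_t$ is distributed as $X\operatorname{Exp}(h_t)\Gamma$, where the law of $h_t$ does not depend on $X$. Taylor expansion of the likelihood equation and the central limit theorem give $\sqrt t\,h_t\to\mathcal N(0,\Sigma)$ in distribution. Thus $g\mapsto\mathbb Eg(\hat x_t)$ is an average of right translations and preserves $\mathcal H_L$. We let $T_t$ be its adjoint.

The self-adjoint operator $\mathrm e^{-\mathcal L/(2t)}$ is also an average of right translations, namely by Brownian motion at time $1/t$. Its rotation vector $h_t'$ satisfies the same limit theorem. Couple the two vectors so that $\sqrt t\,|h_t-h_t'|\to0$ in probability. By Appendix A.1,

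$$\|T_t-\mathrm e^{-\mathcal L/(2t)}\|\le\mathbb E\min\{2,L|h_t-h_t'|\}\to0.$$

This proves the first assertion.

The event $\|l_t-l\|_{C^3}\le t^{-1/4}$ has probability at least $1-Ct^{-3}$. On this event write $\hat x_t=\hat X\Gamma$. The function $h\mapsto l_t(\hat X\operatorname{Exp}(h)\Gamma)$ has zero gradient at $0$ and Hessian $-\Sigma^{-1}+O(t^{-1/4}+|h|)$. By (B.1), for large $t$ we also have $l_t\le l_t(\hat x_t)-c$ outside a small fixed ball around $\hat x_t$.

Rescale $h$ by $\sqrt t$ and apply dominated convergence. Uniformly on the event, the total variation distance between $\pi_t$ and the law of $\hat X\operatorname{Exp}(h)\Gamma$, $h\sim\mathcal N(0,\Sigma/t)$, tends to zero. Their projections onto $\mathcal H_L$ therefore differ by $o(L^{3/2})$. By the coupling argument above, the projection of the latter law is within $o(L^{3/2})$ of $\mathrm e^{-\mathcal L/(2t)}K(\hat x_t)$. □

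**Proof of Lemma 2.** For $q>0$, the function $z\mathrm e^{-zq}$ extends continuously to $[0,\infty]$ and vanishes at both ends. By Fatou's lemma, $\mathcal A$ is lower semicontinuous on the compact set of probability measures on $[0,\infty]$. So a minimizer exists. It has no mass at the ends, since deleting such mass and renormalizing would decrease $\mathcal A$.

Approximate the minimizer weakly by finitely supported measures, and mix each of them with the point mass at $1$ with weight $r$. By dominated convergence, the values of $\mathcal A$ converge to at most $A/(1-r)$. This proves the statement on finite support. The inequality $z\mathrm e^{-zq}\le1/(\mathrm eq)$ gives $A\ge\mathrm eB$.

Let $\mu$ be a minimizer, and let $\mu_r$ be its mixture with the point mass at $z$ with weight $r$. The inequality $\mathcal A(\mu_r)\ge\mathcal A(\mu)$ rearranges to

$$\frac1\pi\int\frac{w^2z\mathrm e^{-zq}}{I_\mu I_{\mu_r}}\,\mathrm d\xi\le\mathcal A(\mu_r).$$

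The right hand side is at most $A/(1-r)$, so Fatou's lemma gives (7) as $r\to0$. Conversely, (7) implies minimality because $1/I_{\mu'}\ge2/I_\mu-I_{\mu'}/I_\mu^2$ for every $\mu'$.

The first identity in (8) holds by definition. For the second, let $\mu'$ be the image of $\mu$ under $z\mapsto r^2z$. Then

$$\frac1\pi\int w(\xi/r)^2v(q(\xi))\,\mathrm d\xi=r^5\mathcal A(\mu')\ge r^5A,$$

with equality at $r=1$. Comparing derivatives at $r=1$ gives the identity. For $v(q)=q$ the left hand side equals $r^5B$, and the same argument applies. □

**Proof of Theorem 4.** The power series of $F$ has positive coefficients. Hence $F(y)/y$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Its unique minimizer satisfies $F(y_*)=y_*F'(y_*)$.

The point mass at $y/\sigma^2$ has the value $\mathcal A=4\sigma^2F(y)/y$. For the point mass at $y_*/\sigma^2$, condition (7) says that

$$g(y)=yF(2y_*-y)$$

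attains its maximum over $y>0$ at $y_*$. We know that $g'(y_*)=0$, and it remains to show that this is the global maximum.

Put $m(u)=\frac12u^{1/2}(1-u^{s/2})^2\mathrm e^{2y_*u}$. Substitution and integration by parts give

$$g(y)=y\int_0^1m(u)\mathrm e^{-yu}\,\mathrm du=\int_0^1m'(u)\mathrm e^{-yu}\,\mathrm du.$$

We have $um'/m=a-b$, where $a=\frac12+2y_*u$ and $b=su^{s/2}/(1-u^{s/2})$. These functions satisfy $ua'=a-\frac12$ and $ub'=\frac12b(b+s)$. At every zero of $a-b$,

$$u(a-b)'=-\tfrac12(b-1)^2-\tfrac12sb<0.$$

Moreover, $a-b$ tends to $\frac12$ at $0$ and to $-\infty$ at $1$. So $m'$ changes sign exactly once, from positive to negative, at a point $u_0$. It follows that

$$\frac{\mathrm d}{\mathrm dy}\big(\mathrm e^{yu_0}g'(y)\big)=-\int_0^1u(u_0-u)m'(u)\mathrm e^{y(u_0-u)}\,\mathrm du<0.$$

Thus $g'$ is positive for $y<y_*$ and negative for $y>y_*$. This proves (7), and the theorem follows from Lemma 2 and the proof of Theorem 3. □
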